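\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\defn}[1]{\emph{\textbf{#1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\A}{\mathcal{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Chernoff Bounds for Real and Complex Subspaces\\ under Spectral Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Select a random subfamily of a finite family of subspaces of $\mathbb{R}^d$ or $\mathbb{C}^d$, and suppose that the projections onto the selected subspaces have expected sum at most $\mu I$. About the selection, assume only $\eta$-spectral independence: the variance bound behind Chebyshev's inequality holds up to a factor of $\eta$, even after conditioning on any given members being selected. We prove that the probability that \emph{some} nonzero vector lies in at least $\mu+t$ selected subspaces is at most
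$$d\cdot\exp\left(-\frac{t^2}{2\eta(\mu+t)}\right).$$
The subspaces may have any dimensions, their projections need not commute, and the selection probabilities may be arbitrarily small. The bound follows from a more precise one whose exponent is asymptotically exact. For selections of fixed size, we also prove a constant-factor lower-tail bound. Both results are false over every finite field.

These results give the consequence of the matrix Chernoff bound that concerns exact containment. We do not prove the full operator-norm bound under spectral independence.
\end{abstract}

\section{Introduction}

In Kuszmaul's proof of the Chernoff bound \cite{Kuszmaul}, the main probabilistic input is Chebyshev's inequality, used over and over after conditioning. That proof works for independent variables and for martingales, where conditioning leaves the means of the remaining variables alone. It is natural to ask how much survives if we keep the conditional Chebyshev inequality but allow the means to move.

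This hypothesis has a name. Let $X$ be a random subset of a finite set $U$. Write $p(\sigma)=\Pr[\sigma\subseteq X]$ and $p_u=\Pr[u\in X]$. If $p(\tau)>0$, the \defn{link} $X_\tau$ is the set $X\setminus\tau$ conditioned on $\tau\subseteq X$. For $\eta\ge1$, we say that $X$ is \defn{$\eta$-spectrally independent} \cite{ALO,AJKPV} if every link $Y$, including $X$ itself, satisfies
\begin{equation}
\Var\Big(\sum_{u\in Y}f_u\Big)\le\eta\cdot\E\Big[\sum_{u\in Y}f_u^2\Big]\qquad\text{for all real weights }(f_u).
\label{eq:si}
\end{equation}
A sequence $X_1,\ldots,X_n$ is treated as the set of pairs $(i,X_i)$. Independent variables have $\eta=1$. A random top face of an $n$-uniform complex whose links have second eigenvalue at most $C/n$ has $\eta\le1+C$. Throughout the paper, $\kappa=\eta-1$.

A Chernoff bound is seldom applied to just one sum. In linear-algebraic problems there is a sum for every vector of a $d$-dimensional space, and the matrix Chernoff bound \cite{AW,Tropp} says that, for independent samples, controlling all of them costs only a factor of $d$. We show that spectral independence is enough for this, provided that the sums count exact containments.

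\begin{theorem}[Chernoff Bound for Subspaces]\label{thm:main}
Let $X\subseteq U$ be $\eta$-spectrally independent, let $V$ be $\mathbb{R}^d$ or $\mathbb{C}^d$, and let $P_u\subseteq V$ be a subspace for each $u\in U$. Suppose that $\mu>0$ satisfies
\begin{equation}
\sum_u p_u\dim(P_u\cap W)\le\mu\dim W\qquad\text{for every subspace }W\subseteq V.
\label{eq:mean}
\end{equation}
Define $L=\max_{v\ne0}|\{u\in X:v\in P_u\}|$. Then, for all $r\ge1$,
\begin{equation}
\Pr[L\ge r\mu]\le d\,e^{-\mu\,\ell(r)},\qquad\text{where }\ \ell(r)=\int_1^r\ln\frac{\eta x}{1+\kappa x}\,dx.
\label{eq:sharp}
\end{equation}
In particular, for all $t\ge0$,
\begin{equation}
\Pr[L\ge\mu+t]\le d\exp\left(-\frac{t^2}{2\eta(\mu+t)}\right).
\label{eq:friendly}
\end{equation}
\end{theorem}

\paragraph{How to read the bound.}
Let $\Pi_P$ denote the orthogonal projection onto $P$. We will often use the inequality
\begin{equation}
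\dim(P\cap W)\le\tr(\Pi_P\Pi_W),
\label{eq:trace}
\end{equation}
which holds because both projections dominate $\Pi_{P\cap W}$. It shows that \eqref{eq:mean} follows from the usual hypothesis of the matrix Chernoff bound, $\E[\sum_{u\in X}\Pi_{P_u}]\preceq\mu I$. The conclusion is that, with high probability, every nonzero vector lies in at most
$$\mu+O\big(\sqrt{\eta\mu\log d}+\eta\log d\big)$$
selected subspaces. When $\eta=1$, we get $\ell(r)=r\ln r-r+1$, the classical Chernoff exponent. For every $\eta$, the exponent $\ell(r)$ is best possible.

There is also a lower-tail bound, which counts the subspaces that a vector \emph{avoids}. It is useful even when $\mu$ is much smaller than $|X|$.

\begin{theorem}[Lower Tail]\label{thm:lower}
Let $X$ be $\eta$-spectrally independent and of fixed size, and let the $P_u$ be subspaces of $\mathbb{R}^d$ or $\mathbb{C}^d$. Suppose that $\mu\ge18\eta$ and that
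$$\sum_up_u\big(\dim W-\dim(P_u\cap W)\big)\ge\mu\dim W\qquad\text{for every subspace }W.$$
Then, with probability at least $1-d\,e^{-\mu/(864\eta)}$, every nonzero vector lies outside $P_u$ for more than $\mu/36$ elements $u\in X$.
\end{theorem}

Here is one consequence of each theorem. In the first, a union bound over subsets would require $n=\Omega(d)$, whereas $n=O(\eta\log d)$ suffices for constant $\delta$.

\begin{corollary}
Let $\pi_1,\ldots,\pi_n$ be an $\eta$-spectrally independent sequence of permutations of $[d]$ such that every $\pi_i(a)$ is uniform on $[d]$. Let $0<\delta\le1/2$. With probability at least $1-d\,e^{-\delta^2n/(2\eta)}$, every nonempty proper subset of $[d]$ is preserved by fewer than $(1/2+\delta)n$ of the permutations.
\end{corollary}
\begin{proof}
Work in the space orthogonal to the all-ones vector, and attach to each permutation its fixed subspace. The projection onto that subspace is at most $(2I+\pi+\pi^{-1})/4$, which has mean $I/2$. A preserved subset gives a fixed vector, namely its centered indicator. Apply \eqref{eq:friendly} with $\mu=n/2$ and $t=\delta n$.
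\end{proof}

\begin{corollary}
Let $X$ be $\eta$-spectrally independent and of fixed size. Let $0\preceq Y_u\preceq I$ be $d\times d$ matrices with $\E[\sum_{u\in X}Y_u]\succeq\mu I$, where $\mu\ge18\eta$. With probability at least $1-d\,e^{-\mu/(864\eta)}$, the sum $\sum_{u\in X}Y_u$ is invertible, and it stays invertible when any set of at most $\mu/36$ terms is deleted.
\end{corollary}
\begin{proof}
Take $P_u=\ker Y_u$. Then $I-\Pi_{P_u}\succeq Y_u$, so \eqref{eq:trace} gives the hypothesis of Theorem \ref{thm:lower}.
\end{proof}

\paragraph{What the theorems do not say.}
The matrix Chernoff bound controls $\|\sum_{u\in X}\Pi_{P_u}\|$. This is at least $L$, and it also detects vectors that are merely \emph{close} to many subspaces. Our proof changes the inner product many times, so it does not control this norm. We leave open whether the norm satisfies a bound like \eqref{eq:friendly} under spectral independence alone.

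The field matters as well. For independent selections, Theorem \ref{thm:main} holds over any field. For spectrally independent selections, it fails over every finite field, even when $\mu$ is linear in $d$. So no argument that ignores the field can deduce it from a scalar Chernoff bound.

\paragraph{Paper outline.}
\begin{itemize}[noitemsep]
\item \textbf{One dimension (Section \ref{sec:one}).} A short peeling argument shows the main idea without any linear algebra.
\item \textbf{All dimensions (Section \ref{sec:main}).} We develop three lemmas and combine them to prove Theorem \ref{thm:main}.
\item \textbf{The lower tail (Section \ref{sec:lower}).} Splitting $X$ into groups reduces Theorem \ref{thm:lower} to Theorem \ref{thm:main}.
\item \textbf{Lower bounds (Section \ref{sec:tight}).} We match the exponent and give the finite-field counterexample.
\end{itemize}

\paragraph{Historical context and past work.}
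Spectral independence was introduced by Anari, Liu, and Oveis Gharan \cite{ALO} to analyze Markov chains. It holds whenever the down-up walks on all links have spectral gaps of optimal order \cite{AJKPV}. Dikstein and Hopkins \cite{DH} studied its consequences for scalar sums. They obtained exponential tails, analogous to the Poor Man's Chernoff Bound of \cite{Kuszmaul}, and Gaussian tails under stronger expansion. Recent work gives scalar Chernoff bounds for complexes below the trickle-down threshold \cite{HDXopt}, and hitting-set bounds for high-dimensional expanders \cite{Hitting}. These results concern scalar tests. Our focus is on subspaces whose projections do not commute.

Matrix Chernoff bounds are known for expander walks \cite{GLSS}, strongly Rayleigh distributions \cite{KS}, $\ell_\infty$-independent distributions \cite{KKS,AK}, and matroid bases \cite{Ercan}. They have a stronger conclusion than ours, and each needs structure that \eqref{eq:si} does not provide. Poincar\'e inequalities also extend to matrices \cite{ABY,HT}, but the resulting tails are exponential in the number of standard deviations. For constant relative error, such tails require $\mu$ to be of order $\log^2d$.

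We borrow several ideas. Counting cliques by repeatedly deleting a low-degree vertex is classical (see \cite{CN}). Lemma \ref{lem:filtration} is a form of the Harder--Narasimhan filtration \cite{HN}, developed for filtered vector spaces by Faltings and W\"ustholz \cite{FW}. Lemma \ref{lem:balance} is a version of the scaling theorems of Barthe \cite{Barthe} and Forster \cite{Forster}, and its compactness step follows Bennett, Carbery, Christ, and Tao \cite{BCCT}. The grouping in Section \ref{sec:lower} is in the spirit of \cite{Kuszmaul,DH}, and its analysis uses the standard local-to-global variance argument (see \cite{AL}).

\section{One Dimension: The Bare-Bones Proof}\label{sec:one}

When $d=1$, we have $L=|X\cap S|$ for a fixed set $S$. We bound the expected number of $k$-element subsets of $X\cap S$.

\begin{lemma}[Peeling]
If $X$ is $\eta$-spectrally independent and $m=\E|X\cap S|$, then $\E\binom{|X\cap S|}{k}\le(m+k\eta)^k/k!$ for every integer $k\ge0$.
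\end{lemma}
\begin{proof}
We use induction on $|S|$. The cases $k=0$ and $m=0$ are trivial. By \eqref{eq:si},
$$\sum_{u\in S}p_u\cdot\E|X_{\{u\}}\cap S|=\E\big[|X\cap S|^2\big]-m\le m(m+\kappa).$$
So some $u\in S$ with $p_u>0$ has $\E|X_{\{u\}}\cap S|\le m+\kappa$. Split the $k$-element subsets according to whether they contain $u$, and apply the inductive hypothesis to $S\setminus\{u\}$ in both $X$ and $X_{\{u\}}$. This gives
$$\E\binom{|X\cap S|}{k}\le\frac{(m+k\eta-p_u)^k}{k!}+p_u\frac{(m+k\eta-1)^{k-1}}{(k-1)!}\le\frac{(m+k\eta)^k}{k!},$$
where the last step uses $p_u\le1$ and convexity.
\end{proof}

For $t\ge4\eta$, Markov's inequality with $k=\lfloor t/(4\eta)\rfloor$ now gives
$$\Pr[L\ge m+t]\le\left(\frac{m+k\eta}{m+t-k}\right)^k\le\exp\left(-\Omega\Big(\frac{t^2}{\eta(m+t)}\Big)\right).$$

Conditioning on a badly chosen element could raise the mean enormously. The proof works because we get to choose the element, and \eqref{eq:si} guarantees that some choice raises the mean by at most $\kappa$.

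\section{All Dimensions: Peeling Subspaces}\label{sec:main}

In higher dimensions, we will count each subset $\sigma\subseteq X$ with multiplicity $\dim\bigcap_{u\in\sigma}P_u$. Conditioning on $u$ may now be harmless on one part of $P_u$ and harmful on another. So we will shrink $P_u$ a piece at a time, and charge each decrease in the count to a \emph{quotient} of $P_u$.

Passing to a quotient can destroy a bound on the expected sum of projections. It interacts much better with dimensions, which is why we work with \eqref{eq:mean}. When it is time to apply \eqref{eq:si}, we will build a new inner product for that one step.

\subsection{Arrangements and Slopes}

To get the exact exponent, we give each element a chain of subspaces, so that it can be removed gradually. An \defn{arrangement} $\A$ consists of an $\eta$-spectrally independent set $X\subseteq U$, a real or complex vector space $V$ of finite dimension, and for each $u\in U$ a chain
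$$V\supseteq P_{u,1}\supseteq P_{u,2}\supseteq\cdots\supseteq P_{u,h}\supseteq P_{u,h+1}=0.$$
Its \defn{size} is $\sum_{u,j}\dim P_{u,j}$, its \defn{degree} is $\deg(V)=\sum_{u,j}p_u\dim P_{u,j}$, and, if $V\ne0$, its \defn{slope} is $\deg(V)/\dim V$.

Given subspaces $W'\subseteq W\subseteq V$, each subspace $P$ \defn{induces} the subspace $((P\cap W)+W')/W'$ of $W/W'$. Its dimension is $\dim(P\cap W)-\dim(P\cap W')$. In this way $W/W'$ carries an arrangement, whose size is at most that of $\A$ and whose degree is
$$\deg(W/W')=\deg(W)-\deg(W').$$
By the modular law, inducing in two stages gives the same result as inducing in one.

Call an arrangement \defn{flat} if no nonzero subspace has larger slope than $V$. (The usual term is \emph{semistable}.) The slope of a flat arrangement plays the role that $m$ played in Section \ref{sec:one}.

\begin{lemma}[Cutting into Flat Pieces]\label{lem:filtration}
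Every arrangement on $V\ne0$ has a chain $0=W_0\subsetneq W_1\subsetneq\cdots\subsetneq W_b=V$ whose pieces $W_i/W_{i-1}$ are flat and have nonincreasing slopes.
\end{lemma}
\begin{proof}
Slopes of subspaces take finitely many values. Let $W_1$ be a nonzero subspace of maximum slope, which is necessarily flat, and recurse on $V/W_1$. If $W_2/W_1$ had larger slope than $W_1$, then so would $W_2$.
\end{proof}

\subsection{Choosing an Inner Product}

Inequality \eqref{eq:trace} turns a bound on projections into a bound on dimensions. The next lemma is a converse.

\begin{lemma}[Balancing]\label{lem:balance}
Let $(P_a)$ be a finite family of subspaces of $\mathbb{R}^d$ or $\mathbb{C}^d$, with weights $w_a\ge0$. Suppose that $\sum_aw_a\dim(P_a\cap W)\le s\dim W$ for every subspace $W$. Then, for every $\gamma>0$, there is an inner product in which
$$\sum_aw_a\Pi_{P_a}\preceq(s+\gamma)I.$$
\end{lemma}
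\begin{proof}
Discard any zero subspaces. Let $B_a$ be a matrix whose columns are an orthonormal basis of $P_a$ in the standard inner product. For $0\prec A\preceq I$, define
$$F(A)=\sum_aw_a\ln\det(B_a^*AB_a)-(s+\gamma)\ln\det A.$$
We first show that $F$ has a minimizer.

Call a family of sets $J_a\subseteq[d]$, with $|J_a|=\dim P_a$, \emph{admissible} if $\sum_aw_a|J_a\cap[j]|\le sj$ for all $j$. For an orthonormal basis $e=(e_1,\ldots,e_d)$, let $c_a(J,e)$ be the minor with row set $J$ of $B_a$ written in that basis. Every $e$ has an admissible family whose minors are all nonzero. Indeed, let $J_a$ consist of the indices $j$ at which $\dim(P_a\cap\operatorname{span}(e_1,\ldots,e_j))$ increases. This family is admissible by hypothesis, and its minors are nonzero because $J_a$ is the set of pivots of an echelon basis of $P_a$. Hence
$$e\mapsto\max_{(J_a)\text{ admissible}}\ \min_a|c_a(J_a,e)|$$
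is a positive continuous function on a compact set. So it is at least some $c>0$.

Now take $e$ to be an eigenbasis of $A$, with eigenvalues $\exp(-x_i)$, where $x_1\ge\cdots\ge x_d\ge x_{d+1}=0$. Choose an admissible family whose minors have absolute value at least $c$. The Cauchy--Binet formula gives $\det(B_a^*AB_a)\ge c^2\exp(-\sum_{i\in J_a}x_i)$. Summation by parts gives
$$\sum_aw_a\sum_{i\in J_a}x_i=\sum_{j=1}^d(x_j-x_{j+1})\sum_aw_a|J_a\cap[j]|\le s\sum_ix_i.$$
Thus $F(A)\ge\gamma\sum_ix_i-C$, where $C$ does not depend on $A$. It follows that the sublevel sets of $F$ are compact, so a minimizer $A$ exists.

For $H\succeq0$ and small $z\ge0$, the matrix $A^{1/2}(I-zH)A^{1/2}$ is also in the domain of $F$. The derivative of $F$ along this path at $z=0$ must be nonnegative, which says that
$$(s+\gamma)\tr H-\sum_aw_a\tr\big(H\,\Pi_{A^{1/2}P_a}\big)\ge0.$$
Therefore $\sum_aw_a\Pi_{A^{1/2}P_a}\preceq(s+\gamma)I$ in the standard inner product. The required inner product is $\langle v,v'\rangle=v^*Av'$.
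\end{proof}

\subsection{Finding a Piece to Peel}

For $u$ with $p_u>0$, the \defn{link arrangement at $u$} uses the random set $X_{\{u\}}$ and the chains of the elements $w\ne u$. We write $\deg_u$ for its degree. The next lemma is the only place in the proof of Theorem \ref{thm:main} where we use \eqref{eq:si}.

\begin{lemma}[A Harmless Quotient]\label{lem:peel}
Let $\A$ be flat with slope $s>0$. Then there are $u$ with $p_u>0$, an index $j$, and a subspace $P_{u,j+1}\subseteq P'\subsetneq P_{u,j}$ with the following property: the arrangement induced on $P_{u,j}/P'$ by the link arrangement at $u$ is flat and has slope at most $s+\kappa j$.
\end{lemma}
\begin{proof}
Ignore elements with $p_u=0$. Let $R_{u,j}=P_{u,j}/P_{u,j+1}$ and $r_{u,j}=\dim R_{u,j}$. By Lemma \ref{lem:balance}, for any $\gamma>0$ there is an inner product in which the operators $H_u=\sum_j\Pi_{P_{u,j}}$ satisfy $M:=\sum_up_uH_u\preceq(s+\gamma)I$. Since the chains are nested,
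$$\tr H_u=\sum_jj\,r_{u,j}\qquad\text{and}\qquad\tr H_u^2=\sum_jj^2r_{u,j}.$$

Apply \eqref{eq:si} to the real and imaginary parts of each entry of $Z=\sum_{u\in X}H_u$, in an orthonormal basis. Adding the results gives $\E\tr Z^2\le\tr M^2+\eta\sum_up_u\tr H_u^2$. Now expand $Z^2$, subtract the diagonal terms, and use $\tr M^2\le(s+\gamma)\tr M$:
\begin{equation}
\sum_{u}\sum_{w\ne u}p(\{u,w\})\tr(H_uH_w)\le\sum_up_u\sum_jj\,(s+\gamma+\kappa j)\,r_{u,j}.
\label{eq:pairs}
\end{equation}
By \eqref{eq:trace}, the left side of \eqref{eq:pairs} is at least
$$\sum_up_u\sum_j\deg_u(P_{u,j})=\sum_up_u\sum_jj\,\deg_u(R_{u,j}).$$
This no longer depends on the inner product, so we may let $\gamma\to0$ and conclude that
$$\sum_{u,j}p_u\,j\,\big(\deg_u(R_{u,j})-(s+\kappa j)\,r_{u,j}\big)\le0.$$
Terms with $r_{u,j}=0$ vanish, and some $r_{u,j}$ is positive because $s>0$. So some nonzero $R_{u,j}$ has slope at most $s+\kappa j$ in the link arrangement at $u$. Apply Lemma \ref{lem:filtration} to it. The last piece is a flat quotient of $R_{u,j}$, and it has the smallest slope of all the pieces. That slope is therefore at most $s+\kappa j$.
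\end{proof}

\subsection{The Upper Bound}

Fix $\varepsilon>0$, and give level $j$ the weight $y_j=\varepsilon e^{-\varepsilon}e^{-\varepsilon\kappa j}$. The last factor is there to cancel the increase of $\kappa j$ in Lemma \ref{lem:peel}. Define the \defn{score} of an arrangement to be
$$G(\A)=\sum_{\sigma\subseteq U}p(\sigma)\sum_{(j_u)\in[h]^\sigma}\Big(\prod_{u\in\sigma}y_{j_u}\Big)\dim\bigcap_{u\in\sigma}P_{u,j_u},$$
where the empty intersection is $V$.

We need one observation about intersections. If $T=\bigcap_aP_a$, then the subspace that $T$ induces in $W/W'$ lies in the subspace induced by each $P_a$. Thus
\begin{equation}
\dim(T\cap W)-\dim(T\cap W')\le\dim\bigcap_a\big(\text{subspace of $W/W'$ induced by }P_a\big).
\label{eq:subadd}
\end{equation}
In particular, the score of an arrangement is at most the sum of the scores of its pieces in Lemma \ref{lem:filtration}.

\begin{proposition}\label{prop:score}
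If $\A$ is a flat arrangement on $V$ with slope $s$, then $G(\A)\le e^{\varepsilon s}\dim V$.
\end{proposition}
\begin{proof}
We use induction on the size, over all arrangements at once. If $s=0$, then only $\sigma=\emptyset$ contributes, and $G(\A)=\dim V$.

Otherwise, take $u$, $j$, and $P'$ from Lemma \ref{lem:peel}, and let $q=\dim(P_{u,j}/P')$. Let $\A'$ be the arrangement on $V$ obtained by replacing $P_{u,j}$ with $P'$. Let $\mathcal{Q}$ be the arrangement induced on $P_{u,j}/P'$ by the link arrangement at $u$. Both have smaller size than $\A$.

First we bound the score that was lost. The only terms that change have $u\in\sigma$ and $j_u=j$. For these, $p(\sigma)=p_u\Pr[\sigma\setminus\{u\}\subseteq X_{\{u\}}]$. Apply \eqref{eq:subadd} with $W=P_{u,j}$, $W'=P'$, and $T=\bigcap_{w\in\sigma\setminus\{u\}}P_{w,j_w}$. Together with the inductive hypothesis for $\mathcal Q$, this gives
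\begin{equation}
G(\A)-G(\A')\le p_uy_j\,G(\mathcal{Q})\le p_uy_j\,q\,e^{\varepsilon(s+\kappa j)}=\varepsilon e^{\varepsilon(s-1)}p_uq.
\label{eq:lost}
\end{equation}

Next we bound the score that remains. Cut $\A'$ into flat pieces using Lemma \ref{lem:filtration}, with dimensions $d_i$ and slopes $s_1\ge\cdots\ge s_b$. The degree went down by $p_uq$, so $\sum_id_i(s-s_i)=p_uq$.

We claim that every $s_i$ lies in $[s-1,s]$. The first piece is a subspace of $V$. Its slope was at most $s$ in $\A$, and it has not increased. The last piece is a quotient $V/W$. Its slope was at least $s$ in $\A$, because $\A$ is flat. Only one subspace changed, so the degree of $V/W$ went down by at most $p_u\dim(V/W)$, and its slope went down by at most $1$. This proves the claim.

On $[s-1,s]$, the function $e^{\varepsilon x}$ has derivative at least $\varepsilon e^{\varepsilon(s-1)}$. By \eqref{eq:subadd} and the inductive hypothesis for the pieces,
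\begin{equation}
G(\A')\le\sum_id_ie^{\varepsilon s_i}\le\sum_id_i\Big(e^{\varepsilon s}-\varepsilon e^{\varepsilon(s-1)}(s-s_i)\Big)=e^{\varepsilon s}\dim V-\varepsilon e^{\varepsilon(s-1)}p_uq.
\label{eq:remains}
\end{equation}
Adding \eqref{eq:lost} and \eqref{eq:remains} completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $a>0$ and an integer $h\ge1$. Set $\varepsilon=a/h$ and $P_{u,1}=\cdots=P_{u,h}=P_u$. By \eqref{eq:mean}, every subspace has slope at most $h\mu$, and hence so does every piece in Lemma \ref{lem:filtration}. Applying Proposition \ref{prop:score} to the pieces gives
$$\E\sum_{\sigma\subseteq X}(y_1+\cdots+y_h)^{|\sigma|}\dim\bigcap_{u\in\sigma}P_u\le d\,e^{a\mu}.$$
As $h\to\infty$, the sum $y_1+\cdots+y_h$ tends to $y=\int_0^ae^{-\kappa x}\,dx$. There are $L$ elements of $X$ whose subspaces share a nonzero vector, and every subset $\sigma$ of them has an intersection of dimension at least $1$. So, for all $y\ge0$ with $\kappa y<1$,
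\begin{equation}
\E\big[(1+y)^L\big]\le d\,(1-\kappa y)^{-\mu/\kappa}.
\label{eq:mgf}
\end{equation}
Here and below, expressions with $\kappa=0$ are read as limits.

Apply Markov's inequality with $y=(r-1)/(1+\kappa r)$. The resulting bound on $\Pr[L\ge r\mu]$ is
$$d\exp\left(-\mu\Big(r\ln\frac{\eta r}{1+\kappa r}-\frac1\kappa\ln\frac{1+\kappa r}{\eta}\Big)\right).$$
The expression multiplying $-\mu$ vanishes at $r=1$ and has derivative $\ln\frac{\eta r}{1+\kappa r}$, so it equals $\ell(r)$. This proves \eqref{eq:sharp}. Finally, $\ln z\ge1-1/z$ shows that the integrand defining $\ell(r)$ is at least $(x-1)/(\eta r)$. Hence $\ell(r)\ge(r-1)^2/(2\eta r)$, which gives \eqref{eq:friendly}.
\end{proof}

\section{The Lower Tail: Splitting into Groups}\label{sec:lower}

Suppose now that $|X|=n$ always. Send each element of $X$ to one of $N$ groups, independently and uniformly at random, and call the groups $B_1,\ldots,B_N$. We will use Chebyshev's inequality inside each group and Theorem \ref{thm:main} across groups. For this we need the groups to be spectrally independent.

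\begin{lemma}\label{lem:groups}
If $X$ has fixed size and is $\eta$-spectrally independent, then the sequence $B_1,\ldots,B_N$ is $(\eta+2)$-spectrally independent.
\end{lemma}
\begin{proof}
Condition on the contents of some groups, with union $\tau$. Since $|X|$ is fixed, this event has the same probability given any outcome of $X$ that contains $\tau$. So the other groups form a uniformly random grouping of $X_\tau$. It therefore suffices to prove, with no conditioning, that
\begin{equation}
\Var\Big(\sum_jf_j\Big)\le(\eta+2)\sum_j\Var(f_j)
\label{eq:groups}
\end{equation}
whenever each $f_j$ is a function of $B_j$. This is trivial for $N=1$, so let $N\ge2$.

\emph{The variance given $X$.} Let $\xi_{u,j}$ be the indicator of $u\in B_j$, normalized to have mean $0$ and variance $1$. Expand $f_j$ in the products $\prod_{u\in S}\xi_{u,j}$ for $S\subseteq X$. Products with different sets $S$ are orthogonal. For a fixed $S\ne\emptyset$, the Gram matrix over $j$ has diagonal entries $1$ and off-diagonal entries $(-1/(N-1))^{|S|}$, so its norm is at most $2$. Hence $\E\Var(\sum_jf_j\mid X)\le2\sum_j\Var(f_j)$.

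\emph{The variance due to $X$.} Let $F$ be any function of $X$, and put $g_u=\E[F\mid u\in X]-\E F$. By Cauchy--Schwarz and \eqref{eq:si},
$$\sum_up_ug_u^2=\Cov\Big(F,\sum_{u\in X}g_u\Big)\le\Big(\eta\Var(F)\sum_up_ug_u^2\Big)^{1/2}.$$
So $\sum_up_ug_u^2\le\eta\Var(F)$, and the same holds in every link. Reveal the elements of $X$ in a uniformly random order, and let $v_i$ be the expected conditional variance of $F$ after $i$ steps. The inequality just proved gives $v_{i+1}\ge(1-\frac{\eta}{n-i})v_i$. By induction, $v_i\ge(1-\eta i/n)v_0$; this is trivial once $\eta i\ge n$. The group $B_j$ is a random subset of $X$ whose size is independent of $X$ and has mean $n/N$. Therefore $\Var(\E[F\mid B_j])\le\frac\eta N\Var(F)$.

Now take $F=\E[\sum_jf_j\mid X]$. Then
$$\Var(F)=\sum_j\Cov\big(\E[F\mid B_j],f_j\big)\le\Big(\eta\Var(F)\sum_j\Var(f_j)\Big)^{1/2},$$
so $\Var(F)\le\eta\sum_j\Var(f_j)$. Adding the two contributions proves \eqref{eq:groups}.
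\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $N=\lfloor\mu/9\rfloor$, so that $N\ge\mu/18\ge\eta$. Since $\sum_up_u=n$, the hypothesis says that $\sum_up_u\dim(P_u\cap W)\le(n-\mu)\dim W$. By Lemma \ref{lem:balance} with $\gamma=\mu/9$, there is an inner product in which the projections $Q_u=I-\Pi_{P_u}$ satisfy
$$M:=\frac1N\sum_up_uQ_u\succeq8I.$$

For a group $B$, let $P_B=\bigcap_{u\in B}P_u$ and $Z_B=\sum_{u\in B}Q_u$. Then $\E Z_B=M$. Splitting the variance into the part due to $X$ and the part due to the grouping, we get for every vector $x$ that
$$\E\|(Z_B-M)x\|^2\le\Big(\frac{\eta}{N^2}+\frac1N\Big)\sum_up_u\|Q_ux\|^2\le2\langle x,Mx\rangle.$$
Given $v$, take $x=M^{-1}v$. Since $\Pi_{P_B}Z_B=0$,
$$\E\|\Pi_{P_B}v\|^2=\E\|\Pi_{P_B}(M-Z_B)x\|^2\le2\langle v,M^{-1}v\rangle\le\|v\|^2/4.$$
Thus $\sum_j\E\,\Pi_{P_{B_j}}\preceq(N/4)I$. By Lemma \ref{lem:groups} and \eqref{eq:friendly}, the probability that some nonzero vector lies in at least $N/2$ of the subspaces $P_{B_j}$ is at most
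$$d\exp\Big(-\frac{N}{16(\eta+2)}\Big)\le d\exp\Big(-\frac{\mu}{864\eta}\Big).$$
Outside this event, for every $v\ne0$, more than $N/2\ge\mu/36$ groups contain an element $u$ with $v\notin P_u$.
\end{proof}

\section{Lower Bounds}\label{sec:tight}

\subsection{The Exponent Is Exact}

\begin{proposition}
Fix $\eta\ge1$ and $r>1$. For all positive integers $d$ and $\mu$, there is an instance of Theorem \ref{thm:main} with
$$\Pr[L\ge r\mu]\ge\tfrac12\min\big\{1,\ d\,e^{-(1+o(1))\mu\,\ell(r)}\big\},$$
where the $o(1)$ term tends to $0$ as $\mu\to\infty$ and does not depend on $d$.
\end{proposition}
\begin{proof}
We use a P\'olya urn. For large $n$, draw $\Theta$ from the Beta distribution with parameters $\mu/\kappa$ and $(n-\mu)/\kappa$. (If $\kappa=0$, set $\Theta=\mu/n$.) Put each element of $[n]$ in $X$ independently with probability $\Theta$, so that $\E|X|=\mu$.

Passing to a link only increases the first Beta parameter. So in any link, $\Var(\Theta)\le\kappa\theta/n$, where $\theta$ is the mean of $\Theta$ in that link. The variance in \eqref{eq:si} is then at most
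$$\theta\sum_uf_u^2+\frac{\kappa\theta}{n}\Big(\sum_uf_u\Big)^2\le\eta\,\theta\sum_uf_u^2.$$
Thus $X$ is $\eta$-spectrally independent.

As $n\to\infty$, $|X|$ converges in distribution to a negative binomial (or Poisson) variable $K$ with $\E(1+y)^K=(1-\kappa y)^{-\mu/\kappa}$. This is a sum of $\mu$ i.i.d.\ variables, and the value of $y$ chosen after \eqref{eq:mgf} optimizes Markov's inequality for it. By Cram\'er's theorem, $\Pr[K\ge r\mu]=e^{-(1+o(1))\mu\ell(r)}$. The same estimate holds for $\rho=\Pr[|X|\ge r\mu]$ once $n$ is large enough.

Finally, take the disjoint union of $d$ independent copies of $X$, which is still $\eta$-spectrally independent. Attach the $i$-th coordinate axis to every element of the $i$-th copy. The expected sum of projections is $\mu I$, and $\Pr[L\ge r\mu]\ge1-(1-\rho)^d\ge\frac12\min\{1,d\rho\}$.
\end{proof}

\subsection{Finite Fields}

If the elements of $X$ are selected independently, then applying \eqref{eq:mean} $k$ times gives $\sum_{|\sigma|=k}p(\sigma)\dim\bigcap_{u\in\sigma}P_u\le d\mu^k/k!$. This proves \eqref{eq:mgf} with $\kappa=0$ over any field. One might therefore suspect that the inner product in our proof is only a convenience. The next example shows that the field really matters.

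\begin{proposition}
For every finite field $\mathbb{F}_q$ and every $d\ge2$, there is a $6$-spectrally independent set $X$ of size $d-1$, with subspaces $P_u\subseteq\mathbb{F}_q^d$, such that \eqref{eq:mean} holds with $\mu=(d-1)/2$, and yet all of the selected subspaces always share a nonzero vector. For large $d$, this violates the conclusions of both Theorem \ref{thm:main} and Theorem \ref{thm:lower}.
\end{proposition}
\begin{proof}
Let $X=\{V_1\subset\cdots\subset V_{d-1}\}$ be a uniformly random complete flag, and let $P_u=u$. Every selected subspace contains $V_1$.

To check \eqref{eq:mean}, fix $i$. By symmetry, $\E\dim(V_i\cap W)$ is a function $\phi$ of $\dim W$. The function $\phi$ is convex, because
$$\dim(V_i\cap W)+\dim(V_i\cap W')\le\dim(V_i\cap W\cap W')+\dim(V_i\cap(W+W')).$$
Since $\phi(0)=0$ and $\phi(d)=i$, we have $\phi(k)\le ik/d$. Summing over $i$ gives \eqref{eq:mean} with $\mu=(d-1)/2$. As $|X|=2\mu$, the dimension hypothesis of Theorem \ref{thm:lower} holds with the same $\mu$.

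To check spectral independence, write $[k]_q=(q^k-1)/(q-1)$. The Grassmann graph on the $i$-dimensional subspaces of $\mathbb{F}_q^m$ has eigenvalues $q^{j+1}[i-j]_q[m-i-j]_q-[j]_q$ for $0\le j\le\min(i,m-i)$ \cite[Theorem 9.3.3]{BCN}. If $D$ is the inclusion matrix between dimensions $i$ and $i+1$, then $DD^{T}$ is the adjacency matrix of this graph plus $[m-i]_qI$. So the ratio of the second eigenvalue of $DD^T$ to the first is
$$\frac{q\,[i]_q\,[m-i-1]_q}{[i+1]_q\,[m-i]_q}\le\frac1q.$$
A random flag is a Markov chain, so functions of $V_i$ and $V_j$ have correlation at most $q^{-|i-j|/2}$ in absolute value. The same holds in every link, since the gaps between the fixed subspaces are filled by independent random flags. Therefore \eqref{eq:si} holds with $\eta=1+2\sum_{k\ge1}q^{-k/2}<6$.
\end{proof}

\end{document}
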